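# Multivariate M-Quantiles with Specified Probability Content Arise Locally from Optimal Transport

Claude

*Autonomous unpublished manuscript*

A univariate quantile minimizes an expected loss, and it also divides the line into parts of given probability. We determine how a multivariate quantile can do both. Consider a partition of $R^d$ into finitely many cells of fixed probabilities which varies continuously with the distribution. Suppose that it can be computed from the minimizer of an expected loss, and that, over a nonparametric class of distributions, this minimizer is characterized by finitely many integrable estimating equations. We prove that, near each distribution in a dense open set, the loss is a reparametrized dual objective of optimal transport and the cells are the optimal transport cells. The loss need not be smooth or convex and may contain auxiliary parameters. In the same setting, a quantile point which translates $d+1$ fixed sets minimizes a loss if and only if these sets form the normal fan of a simplex. For $d\ge2$, its loss is essentially unique among losses without auxiliary parameters.

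*AMS subject classifications:* 62H05; 62G30; 49Q22.

*Key words and phrases:* check function; elicitability; M-quantile; multivariate quantile; optimal transport; probability cumulation.

## 1. INTRODUCTION

A univariate quantile has two equivalent definitions. It cuts off a set of given probability, and it minimizes the expected check function. The first definition gives the quantile its interpretation, while the second makes quantile regression and the comparison of quantile forecasts possible. In higher dimensions the two definitions have led to different constructions.

The minimization approach was developed by Breckling and Chambers (1988), Chaudhuri (1996), and Koltchinskii (1997). Chen and Welsh (2002) objected that these M-quantiles do not divide the sample space into sets of specified probability. They called this requirement the *probability cumulation condition* and met it by cutting the plane into a half-plane and two quadrants. Their objection raises a general question: which minimization problems satisfy the probability cumulation condition?

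One sufficient construction is known. Transporting a distribution optimally to finitely many points with given masses produces cells of given probability, and the dual problem minimizes an expected loss (Aurenhammer *et al.*, 1998). Optimal transport also underlies the quantiles of Chernozhukov *et al.* (2017) and Hallin *et al.* (2021). Our main result is that, for continuous partitions determined by finitely many estimating equations, this construction is also locally necessary.

The closest earlier work concerns elicitability, that is, whether a given functional minimizes an expected loss. Thomson (1979) and Gneiting (2011) described the losses for a univariate quantile. Brehmer and Gneiting (2021) and Fissler *et al.* (2021) decided the question for several kinds of prediction interval. Fissler and Hoga (2024) showed that the pair (VaR, CoVaR), which is the north–south quantile point of Chen and Welsh up to reflection, is not elicitable. The usual tool for vector parameters is the principle of Osband (1985), which requires a differentiable expected loss (Fissler and Ziegel, 2016). Allowing auxiliary parameters leads to the elicitation complexity of Frongillo and Kash (2021); see Jia (2026) for recent lower bounds for central moments. Our problem differs from these in that neither the functional, the shapes of the cells, nor the auxiliary parameters are specified in advance. Power diagrams also occur in Lambert and Shoham (2009), but there they partition the space of distributions rather than the sample space.

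Quantile partitions and M-quantiles are defined in Section 2, and the representation theorem is stated in Section 3. Section 4 classifies the quantile points which are M-quantiles and finds their losses. Section 5 treats partitions obtained by successive cuts. The longer proofs are in the Appendix.

## 2. QUANTILE PARTITIONS

Fix a probability measure $\mu$ on $R^d$ with a positive density, such as a normal distribution. Let $\mathcal B$ be the space of bounded continuous functions on $R^d$ with the supremum norm, and put

$$\mathcal P=\Big\{p\,d\mu:\ p\in\mathcal B,\ \inf p>0,\ \int p\,d\mu=1\Big\}.$$

We identify a distribution with its density $p$ and give $\mathcal P$ the norm topology. Our necessary conditions apply, by restriction, to any class of distributions containing $\mathcal P$. Equality or inclusion of sets "a.e." means up to Lebesgue null sets.

### 2.1. *Probability Cumulation and Minimization*

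Let $m\ge1$, and let $\alpha_0,\dots,\alpha_m$ be positive numbers with sum one.

**DEFINITION 2.1.** A *quantile partition* on a nonempty open set $\mathcal O\subset\mathcal P$ assigns to each $P\in\mathcal O$ disjoint sets $C_0(P),\dots,C_m(P)$ such that, for each $j$,

$$P(C_j(P))=\alpha_j \tag{2.1}$$

and $\{(P,x):x\in C_j(P)\}$ is open in $\mathcal O\times R^d$.

The second requirement expresses continuity: a point inside a cell stays there under small changes in $P$. The cells can have any shape.

**DEFINITION 2.2.** Let $L(r,\cdot)\in L^1(\mu)$, where $r$ ranges over an arbitrary set. Call $r$ *optimal* for $P$ if it minimizes $E_PL(r,X)$. The loss $L$ has *order $k$* if

(a) every $P\in\mathcal P$ has an optimal $r$;

(b) for each $r$ which is optimal for some member of $\mathcal P$, there is a $\mu$-integrable function $V_r:R^d\to R^k$ such that $r$ is optimal for $P\in\mathcal P$ exactly when $E_PV_r(X)=0$.

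A quantile partition is an *M-quantile of order $k$* if, for some such loss, $C(P)=C(Q)$ whenever $P,Q\in\mathcal O$ have a common optimal $r$.

Thus the partition must be computable from the minimizer, which may contain other parameters as well. Condition (b) is the identifiability condition used by Frongillo and Kash (2021). For a convex loss on $R^k$ which is differentiable at each $r$ for almost every $x$, it holds with $V_r=\nabla_rL$. Some such restriction is needed, because otherwise $r$ could be the whole distribution.

### 2.2. *Transport Losses*

Let $\Xi\subset R^m\times R^q$ be open, with elements $\xi=(\psi,\zeta)$, and set $\psi_0=0$. Given $\mu$-integrable *rewards* $c_0(\zeta,\cdot),\dots,c_m(\zeta,\cdot)$, define

$$\ell_\xi(x)=\max_{0\le j\le m}\{c_j(\zeta,x)-\psi_j\}+\sum_{j=0}^m\alpha_j\psi_j \tag{2.2}$$

and

$$D_j(\xi)=\{x:\ c_j(\zeta,x)-\psi_j>c_i(\zeta,x)-\psi_i\ \text{ for all } i\ne j\}.$$

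We call $\ell$ a *transport loss* if, for each $\xi$, the sets $D_j(\xi)$ cover $R^d$ a.e. The next statement is the standard duality argument.

**PROPOSITION 2.3.** *Let $\ell$ be a transport loss and let $P\in\mathcal P$. If $\xi$ minimizes $E_P\ell_\xi(X)$ over $\Xi$, then $P(D_j(\xi))=\alpha_j$ for all $j$. Whenever these equalities hold, $D(\xi)$ is the a.e. unique partition which solves the transport problem*

$$\text{maximize }\ \sum_j\int_{A_j}c_j(\zeta,x)\,dP(x)\quad\text{subject to } P(A_j)=\alpha_j,\ \ 0\le j\le m. \tag{2.3}$$

*Proof.* By dominated convergence, the derivative of $E_P\ell_\xi$ with respect to $\psi_j$ is $\alpha_j-P(D_j(\xi))$. This gives the first assertion. For a feasible partition, the objective in (2.3) equals

$$\sum_j\int_{A_j}(c_j-\psi_j)\,dP+\sum_j\alpha_j\psi_j .$$

This is at most $E_P\ell_\xi$, with equality exactly when $A_j=D_j(\xi)$ a.e. for all $j$. ∎

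**EXAMPLE 1.** Let $m=1$, $s=c_1-c_0$, and $b=\alpha_0c_0+\alpha_1c_1$. Then

$$\ell_\xi(x)=\rho(s(\zeta,x)-\psi)+b(\zeta,x), \tag{2.4}$$

where $\rho(y)=\max(0,y)-\alpha_1y$ is the usual check function. When $\mu$ has a finite mean, the choice $s=x_2-\zeta x_1$, $b=0$ gives the regression quantiles of Koenker and Bassett (1978).

We shall use a simple monotonicity property. Let $e_1,\dots,e_m$ be the coordinate vectors of $R^m$, and let $e_0=-(e_1+\dots+e_m)$. Then, for $0\le j\le m$,

$$D_i(\psi,\zeta)\subset D_i(\psi+se_j,\zeta),\qquad i\ne j,\quad s>0. \tag{2.5}$$

## 3. THE REPRESENTATION OF M-QUANTILES

The following converse to Proposition 2.3 is the central result of the paper.

**THEOREM 3.1.** *Let the quantile partition $C$ on $\mathcal O$ be an M-quantile of order $k$, with loss $L$. Then $k\ge m$, and there is a dense open set $\mathcal G\subset\mathcal O$ with the following property. For each $P_0\in\mathcal G$ there are a neighborhood $\mathcal U$ of $P_0$ and a transport loss $\ell$, defined on an open convex set $\Xi\subset R^m\times R^q$ with $q\le k-m$, such that for every $P\in\mathcal U$:*

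(i) $\displaystyle\min_{\xi\in\Xi}E_P\ell_\xi(X)=\min_rE_PL(r,X)$;

(ii) *if $r$ is optimal for $P$, then $L(r,\cdot)=\ell_\xi$ a.e. for some minimizing $\xi$;*

(iii) *for each minimizing $\xi=(\psi,\zeta)$, we have $C(P)=D(\xi)$ a.e., so that $C(P)$ solves* (2.3).

*If $k=m$, then $\mathcal G=\mathcal O$.*

Any single partition is optimal for some rewards. The force of the theorem is that one family of rewards, with at most $k-m$ parameters, serves for a whole nonparametric neighborhood, and that the original loss itself has the form (2.2).

For $m=1$, the theorem describes the losses of finite order which produce a continuously varying region with exact probability content. Near each point of $\mathcal G$, such a loss has the form (2.4): a check function applied to a score, plus a term which does not involve the threshold.

The construction gives some further information which is needed for the applications.

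**LEMMA 3.2.** *In Theorem 3.1, the following can also be arranged.*

(i) *There is a continuous map $\xi\mapsto P_\xi$ from $\Xi$ to $\mathcal O$ with $C(P_\xi)=D(\xi)$ a.e.*

(ii) *There are a value $\zeta^*$ and a continuous map $a\mapsto Q_a\in\mathcal U$, defined near $0\in R^m$, such that $Q_0=P_0$, each $Q_a$ is of the form $P_{(\psi,\zeta^*)}$, and*

$$P_0(C_j(Q_a))=\alpha_j-a_j,\qquad 1\le j\le m. \tag{3.1}$$

Both results are proved in the Appendix.

When the partition has as many parameters as there are independent constraints in (2.1), the rewards need not depend on the auxiliary parameters.

**COROLLARY 3.3.** *In Theorem 3.1, suppose that $C(P)$ is determined by a continuous functional $\theta(P)\in R^m$. Then each $P_0\in\mathcal G$ has a neighborhood on which $C(P)$ solves* (2.3) *for one fixed set of rewards.*

*Proof.* By (3.1), the continuous map $a\mapsto\theta(Q_a)$ is injective. By invariance of domain, its image is a neighborhood of $\theta(P_0)$. Hence, for $P$ near $P_0$, we have $C(P)=C(Q_a)=D(\psi,\zeta^*)$ a.e. for some $a$ and $\psi$. Apply Proposition 2.3. ∎

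## 4. QUANTILE POINTS

A *template* consists of $d+1$ disjoint nonempty open sets $T_0,\dots,T_d$ which cover $R^d$ a.e. A *quantile point* for this template is a continuous map $\theta:\mathcal O\to R^d$ such that

$$P(\theta(P)+T_j)=\alpha_j,\qquad 0\le j\le d .$$

The translated sets form a quantile partition with $m=d$. Two half-lines give the univariate quantile. A half-plane and two quadrants give the north–south quantile point.

### 4.1. *Simplex Quantile Points*

Let $u_0,\dots,u_d\in R^d$ be affinely independent. The normal fan of the simplex with these vertices is the template

$$S_j=\{x:\ u_j'x>u_i'x\ \text{ for all } i\ne j\}.$$

Define

$$\rho(y)=\max_j u_j'y-\sum_j\alpha_ju_j'y,\qquad L^*(\theta,x)=\rho(x-\theta)-\rho(x). \tag{4.1}$$

The function $\rho$ is convex, Lipschitz, positively homogeneous, and positive away from zero. Thus $E_PL^*(\theta,X)$ is finite and convex, and it tends to infinity with $|\theta|$. Its gradient is

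$$\sum_j\{\alpha_j-P(\theta+S_j)\}u_j .$$

By affine independence, the gradient vanishes exactly when $P(\theta+S_j)=\alpha_j$ for all $j$.

This solution is unique. Indeed, any $t\neq0$ lies in some closed cone $\bar S_j$, and then $\theta+t+S_j$ is a subset of $\theta+S_j$ with strictly smaller probability. Convexity and uniqueness also make the solution continuous in $P$. It is therefore an M-quantile of order $d$ on all of $\mathcal P$, which we call the *simplex quantile point*. With equal weights, its sample version is the tropical median of Comăneci and Joswig (2024), up to a linear change of coordinates.

**EXAMPLE 2.** Let $u_0=0$ and let $u_1,\dots,u_d$ be the coordinate vectors. Then

$$\rho(y)=\max(0,y_1,\dots,y_d)-\sum_{j=1}^d\alpha_jy_j ,$$

and $S_0$ is the negative orthant. The joint distribution function takes the value $\alpha_0$ at the resulting quantile point.

### 4.2. *Characterization*

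No other template has this property, however many auxiliary parameters are used.

**THEOREM 4.1.** *The partition given by a quantile point is an M-quantile of some finite order if and only if there are affinely independent $u_0,\dots,u_d$ and a vector $b$ such that $T_j=b+S_j$ a.e. for all $j$.*

The sets $T_j$ are not assumed to be convex, connected, or conical. These properties follow, up to null sets, from the existence of a loss.

A univariate quantile has many losses, because the check function can be applied after any increasing transformation of the line. This freedom disappears in higher dimensions.

**THEOREM 4.2.** *Let $d\ge2$, and let $L(\theta,\cdot)\in L^1(\mu)$ for $\theta\in R^d$. Suppose that, for every $P\in\mathcal P$, the simplex quantile point is the unique minimizer of $E_PL(\theta,X)$. Then there are $\lambda>0$ and $h\in L^1(\mu)$ such that, for every $\theta$,*

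$$L(\theta,\cdot)=\lambda L^*(\theta,\cdot)+h\quad\text{a.e.}$$

The proofs are in the Appendix. Unlike Theorem 3.1, both conclusions are global.

## 5. PARTITIONS BY SUCCESSIVE CUTS

Chen and Welsh (2002) also let the distribution choose the directions of the cuts. There is then no fixed template, but Theorem 3.1 still applies.

**THEOREM 5.1.** *Let $C$ be a quantile partition on $\mathcal O$, and let $I$ be a nonempty proper subset of $\{0,\dots,m\}$. Suppose that, for each $P\in\mathcal O$, the set $\bigcup_{j\in I}C_j(P)$ is a.e. a half-space, and that at least two of the remaining cells are at distance zero from this half-space. Then $C$ is not an M-quantile of any finite order.*

*Proof.* Suppose otherwise. Use Lemma 3.2, and let $U(\psi)$ be the half-space belonging to $P_{(\psi,\zeta^*)}$.

Move $\psi$ in the direction $e_j$, where $j\notin I$. By (2.5), neither $U$ nor any cell other than the $j$th can shrink. If $U$ grew, it would gain a slab along its boundary. This slab would meet a cell with index outside $I\cup\{j\}$ in a nonempty open set, which is impossible. Hence $U$ is constant in these directions.

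If $j\in I$, then $U$ cannot grow in the direction $e_j$. Since $\sum_{i\in I}e_i=-\sum_{i\notin I}e_i$, for small $s>0$ we obtain

$$U(\psi)\supset U(\psi+se_j)\supset U\Big(\psi+s\sum_{i\in I}e_i\Big)=U(\psi).$$

Thus $U$ is constant on its convex domain. But (3.1) shows that $P_0(U(\psi))$ is not constant. ∎

**EXAMPLE 3.** Theorem 5.1 applies to the north–south partition in every dimension $d\ge2$. It also applies to the standardized partition of Chen and Welsh, for any location vector and invertible scatter root which are continuous on some open subset of $\mathcal P$.

The north–south template is a boundary case. By Theorem 4.1, a quantile point whose template consists of three planar sectors with a common vertex is an M-quantile exactly when all three angles are less than $\pi$. The choice $u_0=(0,1)'$, $u_1=(-\varepsilon,0)'$, $u_2=(\varepsilon,0)'$ replaces the northern half-plane by $\{x_2>\varepsilon|x_1|\}$. For every $\varepsilon>0$, this modified point satisfies the probability cumulation condition and minimizes the convex loss (4.1). The limit $\varepsilon\to0$ resembles the degeneration of optimal transport to Knothe's map studied by Carlier *et al.* (2010).

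## APPENDIX

Write $\langle f,g\rangle=\int fg\,d\mu$ and $\mathcal E=\{v\in\mathcal B:\langle v,1\rangle=0\}$. For $f\in\mathcal B$ and a set $A$, write $f(A)=\langle f,1_A\rangle$.

### *Proof of Theorem 3.1 and Lemma 3.2*

Following Savage (1971), we work with the minimum risk

$$H(P)=\min_r\langle P,L(r,\cdot)\rangle .$$

It is finite, concave, and upper semicontinuous on an open subset of a closed affine subspace of $\mathcal B$. It is therefore continuous (Phelps, 1993, Proposition 3.3). We parametrize its flat pieces by a partial Legendre transform. Slopes are used similarly for smooth developable hypersurfaces by Hartman and Nirenberg (1959).

*Step 1. Leaves.* Call a nonempty set of the form

$$\{P\in\mathcal P:\ r\text{ is optimal for }P\}=\{P\in\mathcal P:\langle P,V_r\rangle=0\}$$

a *leaf*. Each leaf is relatively open in an affine subspace, and $H$ is affine on it. Hence an affine majorant of $H$ which touches $H$ at one point of a leaf touches it on the whole leaf. Applying this to the majorants $\langle\cdot,L(r,\cdot)\rangle$ shows that intersecting leaves coincide. The leaves thus partition $\mathcal P$.

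If $H$ is affine on a segment, an $r$ which is optimal at the midpoint is optimal throughout, so the segment lies in a leaf. In particular, an affine majorant which touches $H$ does so on exactly one leaf.

For $r$ optimal for $P$, let

$$F(P)=\{v\in\mathcal E:\langle v,V_r\rangle=0\}$$

be the direction space of the leaf through $P$. Let $\kappa(P)\le k$ be its codimension in $\mathcal E$. The partition is constant on the intersection of a leaf with $\mathcal O$, so (2.1) gives

$$v(C_j(P))=0,\qquad v\in F(P),\quad P\in\mathcal O. \tag{A.1}$$

If $M\subset\mathcal E$ is a finite-dimensional subspace, the condition $M\cap F(P)=\{0\}$ is open in $P$. To see this, suppose that $P_n\to P$ and that unit vectors $w_n\in M\cap F(P_n)$ converge to $w$. For some fixed $\varepsilon>0$ and all large $n$, the function $H$ is affine on $[P_n-\varepsilon w_n,P_n+\varepsilon w_n]$. It is then affine on the limiting segment, so $w\in F(P)$.

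It follows that $\kappa$ is lower semicontinuous. Let $\mathcal G$ be the set of points of $\mathcal O$ near which $\kappa$ is constant. This set is open. It is dense because it contains any point at which $\kappa$ attains its maximum over a given open subset of $\mathcal O$.

*Step 2. Perturbations which avoid the cell boundaries.* Fix $P_0\in\mathcal G$, with optimal value $r$. Let $\mathcal E_0$ consist of the functions in $\mathcal E$ with compact support in $\bigcup_jC_j(P_0)$.

A linear functional on $\mathcal E$ which vanishes on $F(P_0)$ has the form $\langle\cdot,\lambda'V_r\rangle$. If it also vanishes on $\mathcal E_0$, then $\lambda'V_r$ is a.e. constant, and the functional is zero. Hence $F(P_0)+\mathcal E_0=\mathcal E$. Choose a complement $M\subset\mathcal E_0$ of $F(P_0)$.

For $w\in M$, put $a_j(w)=w(C_j(P_0))$, $1\le j\le m$. The cells are nonempty and open, so $v\mapsto(v(C_j(P_0)))_{j=1}^m$ maps $\mathcal E$ onto $R^m$. By (A.1), $a$ maps $M$ onto $R^m$. The same reasoning gives $\kappa\ge m$ throughout $\mathcal O$. Thus $k\ge m$, and $\mathcal G=\mathcal O$ if $k=m$.

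Put $q=\kappa(P_0)-m$, and complete $a$ to a system of linear coordinates $w=(a,z)\in R^m\times R^q$ on $M$. Write $\xi'w=\psi'a+\zeta'z$.

The functions in $M$ are supported in one compact subset of $\bigcup_jC_j(P_0)$. By Definition 2.1 and Step 1, there is a ball $\mathcal N\subset\mathcal O$ about $P_0$ such that

$$\mathcal E=F(P)\oplus M,\qquad w(C_j(P))=a_j(w),\qquad P\in\mathcal N,\ w\in M. \tag{A.2}$$

In particular, $H$ is strictly concave in the directions of $M$ on $\mathcal N$.

*Step 3. Change of parameters.* Choose $\delta>0$ such that $P+w\in\mathcal N$ for $|w|\le\delta$ and all $P$ near $P_0$. Put

$$K(\xi,P)=\max_{w\in M,\ |w|\le\delta}\{\xi'w+H(P+w)\}.$$

The maximizer $w(\xi,P)$ is unique, and hence continuous in $(\xi,P)$. Consequently $K$ is continuously differentiable in $\xi$, with gradient $w(\xi,P)$.

Let $\Xi(P)$ be the subdifferential at zero of the convex function $w\mapsto-H(P+w)$. It is nonempty, compact, and convex, and $w(\xi,P)=0$ exactly when $\xi\in\Xi(P)$. By continuity of the maximizer and upper semicontinuity of subdifferentials (Rockafellar, 1970, Theorem 24.5), there are a bounded open convex set $\Xi\supset\Xi(P_0)$ and a ball $\mathcal U$ about $P_0$ such that

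$$|w(\xi,P)|<\delta,\qquad \Xi(P)\subset\Xi,\qquad \xi\in\Xi,\ P\in\mathcal U. \tag{A.3}$$

Define $P_\xi=P_0+w(\xi,P_0)$, and abbreviate $C_j(P_\xi)$ to $C_j(\xi)$.

Since the maximum is interior, $P_0+w\mapsto K(\xi,P_0)-\xi'w$ majorizes $H$ on $(P_0+M)\cap\mathcal P$ and touches it at $P_\xi$. By the Hahn–Banach theorem, it extends to an affine majorant on $\mathcal P$, which we regard as a linear functional on $\mathcal B$.

If $r$ is optimal for $P_\xi$, this functional agrees with $\langle\cdot,L(r,\cdot)\rangle$ on the leaf through $P_\xi$. That leaf spans $\{f\in\mathcal B:\langle f,V_r\rangle=0\}$. The functional is therefore represented by an integrable function of the form $L(r,\cdot)+\lambda'V_r$, which we denote by $\ell_\xi$. By construction,

$$\langle w,\ell_\xi\rangle=-\xi'w,\qquad w\in M. \tag{A.4}$$

We claim that $P+w(\xi,P)$ lies in the leaf through $P_\xi$ for every $P\in\mathcal U$. Let $v=P-P_0$, let $\pi$ be the projection onto $M$ along $F(P_\xi)$, and put

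$$w_t=w(\xi,P_0)-t\pi v,\qquad 0\le t\le1 .$$

Whenever $|w_t|\le\delta$, the distribution $P_0+tv+w_t=P_\xi+t(v-\pi v)$ lies in that leaf. Thus $\ell_\xi$ touches $H$ there, and (A.4) gives $w_t=w(\xi,P_0+tv)$. By (A.3), $|w_t|<\delta$. Hence $|w_t|$ never reaches $\delta$, and the claim follows by taking $t=1$.

The claim and (A.4) give $K(\xi,P)=\langle P,\ell_\xi\rangle$. The claim, (2.1), and (A.2) give

$$a_j(w(\xi,P))=\alpha_j-P(C_j(\xi)).$$

Since $\mathcal U$ spans $\mathcal B$, it follows that $\langle f,\ell_\xi\rangle$ is continuously differentiable in $\xi$ for every $f\in\mathcal B$, with

$$\frac{\partial}{\partial\psi_j}\langle f,\ell_\xi\rangle=\langle f,\alpha_j-1_{C_j(\xi)}\rangle,\qquad 1\le j\le m. \tag{A.5}$$

*Step 4. Convexity in $\psi$.* Fix $\zeta$ and suppress it from the notation. The corresponding section $\Psi$ of $\Xi$ is open and convex. We show that $\psi\mapsto\langle f,\ell_\psi\rangle$ is convex for every nonnegative $f\in\mathcal B$.

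Fix $s>0$ and $\psi^\circ\in\Psi$. Let $r$ be optimal for $P^\circ=P_{\psi^\circ}$, and let $\pi$ project onto $M$ along $F(P^\circ)$. Choose continuous functions $0\le\chi_n\le1$, compactly supported in $\bigcup_jC_j(\psi^\circ)$, which increase to one on that set. Put

$$f_n=sf(1-\chi_n),\qquad w_n=\pi\big(f_n-\langle f_n,1\rangle P^\circ\big).$$

By dominated convergence, $\langle w_n,V_r\rangle=\langle f_n,V_r\rangle\to0$. The map $w\mapsto\langle w,V_r\rangle$ is injective on $M$, so $w_n\to0$.

For a sufficiently large $n$, the function $g=P^\circ+f_n-w_n$ is therefore bounded below by a positive constant. It also satisfies $\langle g,V_r\rangle=0$, so it is a positive multiple of a member of the leaf through $P^\circ$. Each $\ell_\psi$ majorizes $H$, and $\ell_{\psi^\circ}$ touches $H$ on this leaf. Hence $\langle g,\ell_\psi\rangle$ is minimized at $\psi^\circ$.

Now $g-(P_0+sf)$ is the sum of an element of $M$ and $-sf\chi_n$. By (A.4), the pairing of the first term with $\ell_\psi$ is affine in $\psi$. By (A.5), the pairing of the second is affine near $\psi^\circ$, because the cells do not change on the support of $\chi_n$ for such $\psi$. It follows that

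$$\psi\mapsto\langle P_0+sf,\ell_\psi\rangle$$

has a local affine minorant touching it at $\psi^\circ$.

A continuous function with this property at every point of an open convex set is convex. Otherwise, on some segment, its excess over the chord would have a positive maximum, and the property would fail at the last maximizing point. Dividing by $s$ and letting $s\to\infty$ proves the assertion.

*Step 5. The rewards.* Put $g_\psi=\ell_\psi-\sum_j\alpha_j\psi_j$. By (A.5), $\psi\mapsto g_\psi$ is Lipschitz with respect to the essential supremum of differences. By Step 4 and (A.5), the gradient inequality holds against every nonnegative $f\in\mathcal B$, and hence pointwise a.e. It states that, for $\psi,\tilde\psi\in\Psi$ and $0\le j\le m$,

$$g_{\tilde\psi}+\tilde\psi_j\ge g_\psi+\psi_j\quad\text{a.e. on } C_j(\psi). \tag{A.6}$$

Define

$$c_j=\inf\{g_{\tilde\psi}+\tilde\psi_j:\ \tilde\psi\in\Psi\text{ has rational coordinates}\}.$$

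Since $\Psi$ is bounded, the Lipschitz property shows that $c_j$ is integrable and that $c_j\le g_\psi+\psi_j$ a.e. for every $\psi\in\Psi$. By (A.6), equality holds a.e. on $C_j(\psi)$. Therefore

$$g_\psi=\max_j(c_j-\psi_j)\quad\text{a.e.},$$

and the index $j$ attains the maximum a.e. on $C_j(\psi)$.

Suppose that another index $i$ also attains it on a subset of $C_j(\psi)$ of positive measure. We can take this subset to be compact, so that it remains in the $j$th cell under small changes in $\psi$. A small change which decreases $\psi_i-\psi_j$ makes $i$ strictly better than $j$ there, a contradiction. Thus $C_j(\xi)=D_j(\xi)$ a.e. This shows that $\ell$ is a transport loss and proves Lemma 3.2(i).

*Step 6. Completion.* Let $r$ be optimal for $P\in\mathcal U$, and define $\xi$ by $\langle w,L(r,\cdot)\rangle=-\xi'w$ for $w\in M$. Then $\xi\in\Xi(P)\subset\Xi$ and $w(\xi,P)=0$. By Step 3, $\ell_\xi$ touches $H$ on the leaf through $P$. Hence $\ell_\xi-L(r,\cdot)$ annihilates $P$, $F(P)$, and $M$, which together span $\mathcal B$. This proves (ii), and (i) follows because every $\ell_\xi$ majorizes $H$.

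If $\xi$ is any minimizer for $P$, then $\ell_\xi$ touches $H$ at both $P$ and $P_\xi$. These distributions lie in one leaf, so $C(P)=C(\xi)$. Together with Proposition 2.3, this proves (iii).

Finally, choose $(\psi^*,\zeta^*)\in\Xi(P_0)$. For small $a$, let $z(a)$ maximize

$$\zeta^{*\prime}z+H(P_0+(a,z))$$

over $|z|\le\delta/2$. The maximizer is unique and continuous, and $z(0)=0$. Put $Q_a=P_0+(a,z(a))$. For small $a$, the maximizer is interior and $Q_a\in\mathcal U$. The partial subgradient $\zeta^*$ then extends to a subgradient $(\psi,\zeta^*)\in\Xi(Q_a)\subset\Xi$, so $Q_a=P_{(\psi,\zeta^*)}$. Equation (3.1) follows from (2.1) and (A.2). ∎

### *Proof of Theorem 4.1*

Sufficiency was shown in Section 4.1. For necessity, apply Lemma 3.2 and put $\vartheta(\psi)=\theta(P_{(\psi,\zeta^*)})$. This is a continuous map on an open convex set $\Psi\subset R^d$.

By (3.1), the partition $C(Q_a)$ determines $a$, even if it is known only a.e. There is no continuous injection of a nonempty open subset of $R^d$ into $R^{d-1}$. Consequently:

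(a) $\vartheta(\Psi)$ is not contained in a hyperplane;

(b) the template is not a.e. invariant under all translations along a line.

*Step 1. Cones of translations.* For $0\le j\le d$, let

$$G_j=\{t:\ T_i+t\subset T_i\text{ a.e. for all } i\ne j\},\qquad K_j=\{t:\ st\in G_j\text{ for all } s\ge0\}.$$

The set $G_j$ is closed under addition. It is also topologically closed, because translation is continuous in $L^1_{\rm loc}$. Thus $K_j$ is a closed convex cone, and by (b) it contains no line. If nonzero $t_n\in G_j$ tend to zero, then every limit point of $t_n/|t_n|$ lies in $K_j$, as is seen by taking integer multiples of $t_n$. By (2.5),

$$\vartheta(\psi)-\vartheta(\psi+se_j)\in G_j,\qquad s>0. \tag{A.7}$$

We claim that $K_0+\dots+K_d=R^d$. Otherwise there is $\nu\ne0$ with $\nu't\ge0$ on every $K_j$. Fix $j$, and choose $\eta$ with $\eta't>0$ on $K_j\setminus\{0\}$. For each $\varepsilon>0$, the statement about limit points gives $(\nu+\varepsilon\eta)'t\ge0$ for all sufficiently small $t\in G_j$.

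Subdivide a segment in the direction $e_j$, apply (A.7) to each piece, and then let $\varepsilon\to0$. This shows that $\nu'\vartheta$ is nonincreasing in each direction $e_j$. These directions positively span $R^d$, so $\nu'\vartheta$ is constant, contrary to (a).

*Step 2. The simplex.* The relative interior of a sum of convex sets is the sum of their relative interiors (Rockafellar, 1970, Corollary 6.6.2). We can therefore choose $t_j$ in the relative interior of $K_j$ with $\sum_jt_j=0$.

Suppose that $\sum_{j\in I}\lambda_jt_j=0$, where $I$ is a nonempty proper subset of the indices and all $\lambda_j>0$. The cone $Y=\sum_{j\in I}K_j$ then has zero in its relative interior, so it is a subspace. Each $T_i$ with $i\notin I$ is a.e. invariant under $Y$, and hence so is $U=\bigcup_{i\in I}T_i$. Also, $U+t\subset U$ a.e. for $t\in K_j$, $j\notin I$. By Step 1, $U+t\subset U$ a.e. for every $t\in R^d$. This is impossible, since both $U$ and its complement have positive measure.

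Subtracting the smallest coefficient now shows that every linear relation among the $t_j$ is a multiple of $\sum_jt_j=0$. We can thus define affinely independent vectors $u_i$ by

$$u_i't_j=\frac1{d+1}-1\{i=j\}.$$

The closure of the corresponding cone $S_i$ is generated by the $t_j$ with $j\ne i$. In particular, $T_i+t\subset T_i$ a.e. for each $t\in\bar S_i$.

*Step 3. The cells.* For $i\ne j$,

$$\bar S_i-\bar S_j=\{t:(u_i-u_j)'t\ge0\}.$$

Let $x\in T_i$ and $y\in T_j$. If $(u_i-u_j)'(y-x)\ge0$, then $x+t=y+\tilde t$ for some $t\in\bar S_i$ and $\tilde t\in\bar S_j$. The open sets $T_i+t$ and $T_j+\tilde t$ then meet, although they are a.e. contained in disjoint sets. This contradiction shows that there are constants $\gamma_{ij}=-\gamma_{ji}$ with

$$T_i\subset\{x:(u_i-u_j)'x>\gamma_{ij}\},\qquad j\ne i .$$

Suppose that $\gamma_{ij}+\gamma_{jl}+\gamma_{li}\ne0$ for three distinct indices. Reversing their order if necessary, take the sum to be negative. The numbers $y_h=u_h'x$ can be prescribed arbitrarily up to a common constant. There is therefore a nonempty open set on which

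$$y_i-y_j>\gamma_{ij},\qquad y_j-y_l>\gamma_{jl},\qquad y_l-y_i>\gamma_{li},$$

and $y_h-y_i<\gamma_{hi}$ for all other $h$. This set meets no cell, which is impossible.

All the cyclic sums vanish, so $\gamma_{ij}=(u_i-u_j)'b$ for some $b$. Hence $T_i\subset b+S_i$ for every $i$. Both families partition $R^d$ a.e., so they agree a.e. ∎

### *Proof of Theorem 4.2*

The loss has order $d$, with estimating functions $1_{\theta+S_j}-\alpha_j$, $1\le j\le d$. Theorem 3.1 therefore applies at every $P_0\in\mathcal P$, with $q=0$. Define $\vartheta$ as in the preceding proof, and put $y_i(\psi)=u_i'\vartheta(\psi)$.

A vector $t\in G_j$ belongs to every $\bar S_i$ with $i\ne j$, so the numbers $u_i't$, $i\ne j$, are equal. By (A.7), $y_i-y_l$ is constant in the direction $e_j$ whenever $j\notin\{i,l\}$. Taking $l=0$ gives

$$y_i-y_0=h_i(\psi_i),\qquad 1\le i\le d,$$

for continuous functions $h_i$. Since $d\ge2$, we can also take $j=0$ and distinct $i,l\ge1$. For small $s$, this gives

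$$h_i(\psi_i+s)-h_i(\psi_i)=h_l(\psi_l+s)-h_l(\psi_l).$$

The arguments $\psi_i$ and $\psi_l$ vary independently in any small box, so these increments depend only on $s$. Hence the $h_i$ are affine with a common slope $\beta$, and $\beta\ne0$ by (a).

Direct differentiation now gives

$$\frac{\partial}{\partial\psi_j}\langle f,L^*(\vartheta(\psi),\cdot)\rangle=\beta\langle f,\alpha_j-1_{\vartheta(\psi)+S_j}\rangle,\qquad f\in\mathcal B .$$

Comparison with (A.5) shows that $\ell_\psi-\beta^{-1}L^*(\vartheta(\psi),\cdot)$ does not depend on $\psi$ as an element of $L^1(\mu)$. By Theorem 3.1(ii) and (iii), it follows that

$$L(\theta,\cdot)=\lambda L^*(\theta,\cdot)+h\quad\text{a.e.},\qquad \lambda=\beta^{-1},$$

for all $\theta\in\theta(\mathcal U)$. As in Corollary 3.3, this set is a neighborhood of $\theta(P_0)$.

Every point of $R^d$ is the simplex quantile point of some $P_0\in\mathcal P$: take a small constant density and add a continuous bump of the required mass in each cell. The representation therefore holds near every point. The pair $(\lambda,h)$ is uniquely determined on any open set, so it is the same throughout $R^d$. Finally, $\lambda>0$, because otherwise the expected loss would have no minimum. ∎
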